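# Spectral and nuclear norm bounds for tensor partitions by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li conjectured four bounds for the spectral and nuclear norms of a real tensor in terms of the norms of the subtensors in a general partition. They were proved by Chen and Li and, independently, by Kong. We give a shorter proof from the definitions. Completing a square expresses each squared norm as a maximum with no norm constraint, after which each of the two nontrivial bounds takes one line. Two examples show that all four bounds are attained.

**Keywords:** spectral norm, nuclear norm, tensor partition, convex conjugate

**MSC:** 15A60, 15A69

## 1 Introduction

A real tensor of order $d$ is an array $\mathcal T=(t_{i_1\cdots i_d})\in\mathbb R^{n_1\times\cdots\times n_d}$, indexed by $[n_1]\times\cdots\times[n_d]$, where $[n]=\{1,\dots,n\}$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\circ$ for the outer product of vectors, and $\|\cdot\|_2$ for the Euclidean norm.

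**Definition 1.1.** The *spectral norm* of $\mathcal T$ is
$$\|\mathcal T\|_\sigma=\max\{\langle\mathcal T,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle:\ \|\mathbf x_1\|_2=\cdots=\|\mathbf x_d\|_2=1\}.$$

This is the standard definition. The exponent $1/2$ in [1, Definition 1.1] is a misprint, and the proof there uses the norm above.

**Definition 1.2.** The *nuclear norm* of $\mathcal T$ is
$$\|\mathcal T\|_*=\max\{\langle\mathcal T,\mathcal X\rangle:\ \|\mathcal X\|_\sigma=1\}.$$

Both norms are NP-hard to compute for $d\ge3$ (see [2]), which is a reason to estimate them from smaller pieces of the tensor.

**Definition 1.3.** Let $[n_1]\times\cdots\times[n_d]$ be the disjoint union of nonempty sets $B_j=I_{j1}\times\cdots\times I_{jd}$, $1\le j\le m$. For any tensor $\mathcal X$ of this size, the *block* $\mathcal X_j$ is its restriction to $B_j$. The family $\{\mathcal X_1,\dots,\mathcal X_m\}$ is a *general tensor partition* of $\mathcal X$. The sets $I_{jk}\subseteq[n_k]$ need not be intervals.

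Bounds in terms of blocks were obtained for matrices by Bhatia and Kittaneh [3]. Li [4] proved the bounds of Theorem 3.1 below for regular partitions, which arise from successive cuts, and conjectured them for general partitions. Chen and Li [5] settled the conjecture and extended it to spectral and nuclear $p$-norms. As we recall it, their proof uses Hölder's inequality followed by norm duality.

Kong's independent proof [1] is the closest to ours. It derives the spectral upper bound from a quoted lemma on best rank-one approximation. For the nuclear lower bound it maximizes under the constraint $\sum_j\|\mathcal X_j\|_\sigma^2\le1$, which ties the blocks together. The blocks must then be normalized, and their weights optimized through the equality case of the Cauchy–Schwarz inequality.

In this note the constraint is replaced by a quadratic penalty, so the maximization splits into independent problems, one for each block. The two nontrivial bounds become the same computation, carried out twice. We need no best approximations, block weights, Cauchy–Schwarz or Hölder inequality, or duality theorem.

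The ingredients are known. Formula (2) below and the splitting of a maximum over independent variables are textbook facts on convex conjugates [6, Section 3.3]. Our spectral estimate is a condensed form of Kong's, and the two easy bounds are handled as in [1, 4]. The contribution is the use of the penalty, which removes the separate optimization argument for the nuclear norm.

Section 2 proves the one lemma we need. Section 3 contains the theorem and the examples, and Section 4 concludes.

## 2 Preliminaries

**Definition 2.1.** The *Frobenius norm* is $\|\mathcal T\|_F=\langle\mathcal T,\mathcal T\rangle^{1/2}$. A tensor is *elementary* if it has the form $\mathbf w_1\circ\cdots\circ\mathbf w_d$, with zero factors allowed.

The elementary tensors are exactly the tensors $t\,\mathcal U$ with $t\ge0$ and $\mathcal U$ an outer product of unit vectors, and then $\|t\,\mathcal U\|_F=t$. In all maxima below, **$\mathcal W$ ranges over elementary tensors and $\mathcal X$ over all tensors** of the relevant size.

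**Lemma 2.1.** *Every real tensor $\mathcal T$ satisfies*
$$\|\mathcal T\|_\sigma^2=\max_{\mathcal W}\big(2\langle\mathcal T,\mathcal W\rangle-\|\mathcal W\|_F^2\big),\tag{1}$$
$$\|\mathcal T\|_*^2=\max_{\mathcal X}\big(2\langle\mathcal T,\mathcal X\rangle-\|\mathcal X\|_\sigma^2\big).\tag{2}$$

*Proof.* Write the variable as $t\,\mathcal U$ with $t\ge0$, where $\mathcal U$ is an outer product of unit vectors in (1), and $\|\mathcal U\|_\sigma=1$ in (2). By definition, the maximum over $\mathcal U$ is $2ta-t^2=a^2-(t-a)^2$, with $a=\|\mathcal T\|_\sigma$ in (1) and $a=\|\mathcal T\|_*$ in (2). Its largest value is $a^2$, at $t=a$. □

## 3 Main results

**Theorem 3.1** ([1, 5]). *For every general tensor partition $\{\mathcal T_1,\dots,\mathcal T_m\}$ of $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$,*
$$\max_j\|\mathcal T_j\|_\sigma\le\|\mathcal T\|_\sigma\le\Big(\sum_j\|\mathcal T_j\|_\sigma^2\Big)^{1/2},\tag{3}$$
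$$\Big(\sum_j\|\mathcal T_j\|_*^2\Big)^{1/2}\le\|\mathcal T\|_*\le\sum_j\|\mathcal T_j\|_*.\tag{4}$$

*Proof.* Inner products add over the blocks. Each block of an elementary tensor is elementary, being the outer product of the restricted factors. So (1), applied to $\mathcal T$ and then to each $\mathcal T_j$, gives
$$\|\mathcal T\|_\sigma^2=\max_{\mathcal W}\sum_j\big(2\langle\mathcal T_j,\mathcal W_j\rangle-\|\mathcal W_j\|_F^2\big)\le\sum_j\|\mathcal T_j\|_\sigma^2.$$
This holds for every tensor, so we may use $\|\mathcal X\|_\sigma^2\le\sum_j\|\mathcal X_j\|_\sigma^2$ in (2):
$$\|\mathcal T\|_*^2\ge\max_{\mathcal X}\sum_j\big(2\langle\mathcal T_j,\mathcal X_j\rangle-\|\mathcal X_j\|_\sigma^2\big)=\sum_j\|\mathcal T_j\|_*^2.$$
The last equality is (2) for each $\mathcal T_j$, since the blocks of $\mathcal X$ can be chosen independently.

Finally, extending unit vectors by zeros in Definition 1.1 gives $\|\mathcal T_j\|_\sigma\le\|\mathcal T\|_\sigma$. In particular, $\|\mathcal X\|_\sigma=1$ implies $\|\mathcal X_j\|_\sigma\le1$ for all $j$, and hence $\langle\mathcal T,\mathcal X\rangle=\sum_j\langle\mathcal T_j,\mathcal X_j\rangle\le\sum_j\|\mathcal T_j\|_*$. □

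**Remark 3.1.** The same proof gives the $p$-norm bounds of [5] for $1<p<\infty$. Let $1/p+1/q=1$. Define $\|\cdot\|_{\sigma,p}$ by using $\ell_p$-unit vectors in Definition 1.1, and define $\|\cdot\|_{*,p}$ from it as in Definition 1.2. The entrywise norm $\|\cdot\|_p$ is multiplicative on outer products, and $\max_{t\ge0}(ta-t^p/p)=a^q/q$ for $a\ge0$. The proof of Lemma 2.1 therefore yields
$$\tfrac1q\|\mathcal T\|_{\sigma,p}^q=\max_{\mathcal W}\big(\langle\mathcal T,\mathcal W\rangle-\tfrac1p\|\mathcal W\|_p^p\big),\qquad
\tfrac1p\|\mathcal T\|_{*,p}^p=\max_{\mathcal X}\big(\langle\mathcal T,\mathcal X\rangle-\tfrac1q\|\mathcal X\|_{\sigma,p}^q\big).$$
Since $\|\mathcal W\|_p^p$ adds over the blocks, the two displays in the proof of Theorem 3.1 give $\|\mathcal T\|_{\sigma,p}^q\le\sum_j\|\mathcal T_j\|_{\sigma,p}^q$ and $\|\mathcal T\|_{*,p}^p\ge\sum_j\|\mathcal T_j\|_{*,p}^p$. The last paragraph of that proof applies unchanged.

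The bounds are known to be sharp [4, 5]. Two standard examples show this.

**Example 3.1.** Let $\mathcal T$ be elementary. The expression maximized in (1) equals $\|\mathcal T\|_F^2-\|\mathcal T-\mathcal W\|_F^2$, so $\|\mathcal T\|_\sigma=\|\mathcal T\|_F$. Definition 1.1 gives $\langle\mathcal T,\mathcal X\rangle\le\|\mathcal T\|_F\|\mathcal X\|_\sigma$, with equality at $\mathcal X=\mathcal T$, so also $\|\mathcal T\|_*=\|\mathcal T\|_F$. The same holds for each block. Thus every partition of $\mathcal T$ attains the upper bound in (3) and the lower bound in (4).

**Example 3.2.** The $n\times n$ identity matrix has spectral norm $1$ and nuclear norm $n$. Its partition into single entries attains the lower bound in (3) and the upper bound in (4).

## 4 Conclusions

The squared Frobenius norm is additive over a partition. By (1), this makes the squared spectral norm subadditive, and by (2), that makes the squared nuclear norm superadditive. Both formulas come from $2ta-t^2=a^2-(t-a)^2$. Together with extension by zeros, they give all four of Li's bounds for real tensors of every order and every general partition.

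## References

[1] Kong X., A concise proof to the spectral and nuclear norm bounds through tensor partitions, Open Math., 2019, 17, 365–373

[2] Friedland S., Lim L.-H., Nuclear norm of higher-order tensors, Math. Comp., 2018, 87, 1255–1281

[3] Bhatia R., Kittaneh F., Norm inequalities for partitioned operators and an application, Math. Ann., 1990, 287, 719–726

[4] Li Z., Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions, SIAM J. Matrix Anal. Appl., 2016, 37, 1440–1452

[5] Chen B., Li Z., On the tensor spectral $p$-norm and its dual norm via partitions, Comput. Optim. Appl., 2020, 75, 609–628

[6] Boyd S., Vandenberghe L., Convex Optimization, Cambridge University Press, Cambridge, 2004
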